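# A Short Proof of the Oracle Property for Local Variable Selection in Spatially Varying Coefficient Models, under a Corrected Penalty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brooks (n.d.) states consistency, selection and oracle theorems for a group-penalized local linear estimator. We derive all three from one linear equation and one law of large numbers. The setting is an i.i.d. design with Gaussian errors, $C^2$ coefficients, an interior location where the irrelevant coefficients vanish to second order, and a bandwidth with $nh^2\to\infty$ and $h=O(n^{-1/6})$. We keep the printed condition $\sqrt n\,a_n\to0$ on the largest penalty weight of a relevant covariate. The printed condition $\sqrt n\,b_n\to\infty$ on the smallest weight of an irrelevant covariate has to change, because the selection and oracle theorems are false under it. We prove them under $\sqrt{nh^2}\,b_n\to\infty$, which is necessary for selection when the weights are nonrandom.

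### 0.1. Model

Let $(s_i,x_i)$, $i=1,\dots,n$, be i.i.d. pairs, where the location $s_i\in D\subset\mathbb R^2$ has density $f$ and $x_i\in\mathbb R^p$. An intercept, if present, counts as one of the $p$ covariates. The responses are

$$
y_i=x_i^T\beta(s_i)+\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}\mathcal N(0,\sigma^2),\quad \sigma>0, \tag{1}
$$

with errors independent of the pairs. Fix an interior point $s$ of $D$. The first $p_0$ covariates are relevant at $s$ and the others are irrelevant, where $1\le p_0<p$. Subscripts $(a)$ and $(b)$ refer to these two sets.

Brooks (n.d.) lists no regularity conditions, but uses results of Sun et al. (2014). We assume the following throughout, for a kernel $K$ and a bandwidth $h$.

**(A1)** The density $f$ is continuous and positive at $s$. The matrix $\Psi(t)=E(x_1x_1^T\mid s_1=t)$ is continuous and positive definite at $s$. With the supremum taken over a neighborhood of $s$,
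$$\delta(M)=\sup_t E\{\|x_1\|^2\,1(\|x_1\|^2>M)\mid s_1=t\}\to0\quad\text{as }M\to\infty .$$

**(A2)** The function $\beta$ is $C^2$ near $s$. For $j>p_0$, the value, gradient and Hessian of $\beta_j$ vanish at $s$.

**(A3)** The kernel is bounded and nonnegative, has bounded support, and has positive integral. Also $nh^2\to\infty$ and $h=O(n^{-1/6})$.

If the covariates are independent of location, (A1) asks of them only that $E(x_1x_1^T)$ exist and be positive definite.

The vanishing of the derivatives in (A2) is automatic at almost every location where $\beta_j=0$. For a $C^1$ function $g$, the set $\{g=0,\ \nabla g\ne0\}$ is locally a curve and so has measure zero. Apply this to $\beta_j$ and to its two partial derivatives.

### 0.2. Estimation

In the local linear fit (Fan and Gijbels, 1996; Wang et al., 2008), covariate $j$ has a group $\zeta_j\in\mathbb R^3$ of coefficients, made up of a level and two slopes. Brooks adds a weighted group lasso penalty (Yuan and Lin, 2006; Wang and Leng, 2008) and minimizes

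$$
Q(\zeta)=\frac12\sum_{i=1}^n h^{-2}K\!\left(\frac{\|s_i-s\|}{h}\right)\Big\{y_i-\sum_{j=1}^p x_{ij}\,\big(1,(s_i-s)^T\big)\zeta_j\Big\}^2+n\sum_{j=1}^p\lambda_j\|\zeta_j\|. \tag{2}
$$

The weights $\lambda_j\in[0,\infty)$ may depend on $n$ and on the data. When the weighted design has full column rank, $Q$ has a unique minimizer $\hat\zeta$. Otherwise we put $\hat\zeta=0$. The estimate $\hat\beta_j(s)$ is the first coordinate of $\hat\zeta_j$.

The manuscript leaves $a_n$, $b_n$ and the limiting covariance undefined. We read them as in its successor, Brooks et al. (2014), so that the covariance is that of the oracle fit and

$$
a_n=\max_{j\le p_0}\lambda_j,\qquad b_n=\min_{j>p_0}\lambda_j .
$$

Write $N=nh^2$, $\Psi=\Psi(s)$, and $e(u)=(1,u^T)^T$ for $u\in\mathbb R^2$. By radial symmetry,

$$
A=\int K(\|u\|)\,e(u)e(u)^T du=\operatorname{diag}(\kappa_0,\kappa_2,\kappa_2),\qquad
B=\int K^2(\|u\|)\,e(u)e(u)^T du=\operatorname{diag}(\nu_0,\nu_2,\nu_2),
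$$

which defines the positive constants $\kappa_0,\kappa_2,\nu_0,\nu_2$. The asymptotic bias will be $h^2c$, where

$$
c=\frac{\kappa_2}{2\kappa_0}\{\beta_{uu}(s)+\beta_{vv}(s)\}.
$$

## 1. Asymptotics

Theorems 1.1–1.3 correspond to those with the same numbers in Brooks (n.d.). The main result is Theorem 1.3. In Theorems 1.2 and 1.3 we replace $\sqrt n\,b_n\to\infty$ by $\sqrt N\,b_n\to\infty$. The manuscript's selection argument infers the second condition from the first, and Section 1.4 shows that this gap cannot be closed.

The corrected condition appears in Brooks et al. (2014), the closest earlier work. In the normalization (2), they pair it with $h^{-1}\sqrt n\,a_n\to0$, which is stronger than our condition on $a_n$. They treat fixed designs and generalized linear models, which we do not.

Oracle theorems are usually proved by confining the minimizer to a ball (Fan and Li, 2001; Wang and Leng, 2008) or by a limit theorem for minimizers of random convex functions (Knight and Fu, 2000; Zou, 2006). For (2), one also needs the bias and limit law of the local linear fit, which Brooks takes from Sun et al. (2014). The proof below uses none of these, and no central limit theorem. We center the estimator at its biased target, so that no bias term has to be carried along, and read all three theorems from the stationarity equation.

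Multiplying that equation by the estimation error is a standard lasso device (see Huang and Zhang, 2012; van de Geer, 2018). For the adaptive lasso in ordinary regression, Amann and Schneider (2018, Proposition 3 and Theorem 6) similarly obtain the rate from one inequality and selection from stationarity.

### 1.1. Consistency

Put $u_i=(s_i-s)/h$ and $K_i=K(\|u_i\|)$. We need one law of large numbers.

**Lemma.** *If $\varphi$ is a bounded measurable function on $\mathbb R^2$ with bounded support, then*
$$N^{-1}\sum_{i=1}^n\varphi(u_i)\,x_ix_i^T\xrightarrow{p}f(s)\,\Psi\int\varphi(u)\,du .$$

*Proof.* The left side has mean $\int\varphi(u)\Psi(s+hu)f(s+hu)\,du$, which tends to the right side by continuity. Split each entry of the sum according to whether $\|x_i\|^2\le M$. Since $P\{\varphi(u_1)\ne0\}=O(h^2)$, the truncated part has variance $O(M^2/N)$, and the remainder has expected absolute value $O(\delta(M))$. Both tend to zero for $M=N^{1/4}$. $\square$

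The results also apply at a sampling location, conditionally on $s_i=s$. The other pairs remain i.i.d., and the $i$th pair adds only $O_p(1/N)$ to the average in the Lemma.

**Theorem 1.1.** *Under (A1)–(A3), if $\sqrt n\,a_n\xrightarrow{p}0$, then $\hat\beta(s)-\beta(s)-h^2c=O_p(n^{-1/2}h^{-1})$.*

*Proof.* We write a linear equation for the scaled error and then multiply it by that error. Let $H=\operatorname{diag}(1,h,h)$, and define

$$
\zeta_j^*=\big(\beta_j(s)+h^2c_j,\ \nabla\beta_j(s)^T\big)^T,\qquad \theta_j=\sqrt N\,H(\hat\zeta_j-\zeta_j^*).
$$

By (A2), $\zeta_j^*=0$ for $j>p_0$. Let $\eta_i=y_i-\sum_jx_{ij}\,e(u_i)^TH\zeta_j^*$ be the residual at $\zeta^*$, and let $z_i=x_i\otimes e(u_i)$. The residual at $\hat\zeta$ is then $\eta_i-N^{-1/2}z_i^T\theta$. Set

$$
G=N^{-1}\sum_iK_iz_iz_i^T,\qquad S=N^{-1/2}\sum_iK_iz_i\eta_i,\qquad \rho=N^{-1/2}\sum_iK_iz_i\big(\eta_i-N^{-1/2}z_i^T\theta\big),
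$$

so that

$$
G\theta=S-\rho. \tag{3}
$$

We examine $G$, $S$ and $\rho$ in turn. No condition on the weights is used in these three steps.

*First term.* Since $z_iz_i^T=x_ix_i^T\otimes e(u_i)e(u_i)^T$, the Lemma gives

$$
G\xrightarrow{p}f(s)\,\Psi\otimes A. \tag{4}
$$

The limit is positive definite. From now on we take $h\le1$ and work on the event that $G$ is positive definite, whose probability tends to one.

*Second term.* Taylor's theorem gives

$$
\eta_i=\varepsilon_i+h^2\sum_{k=1}^px_{ik}\{q_k(u_i)+o(1)\},\qquad q_k(u)=\tfrac12u^T\nabla^2\beta_k(s)\,u-c_k,
$$

uniformly over those $i$ with $K_i>0$. We have $\int K(\|u\|)\,q_k(u)\,e(u)\,du=0$. The first coordinate vanishes by the choice of $c$, and the other two vanish because $q_k$ is even.

Given the locations and covariates, $S$ is exactly Gaussian. Its $j$th block has conditional mean

$$
(nh^6)^{1/2}\sum_{k=1}^pN^{-1}\sum_iK_i\,e(u_i)\{q_k(u_i)+o(1)\}\,x_{ij}x_{ik}.
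$$

This is $o_p(1)$. Indeed $nh^6=O(1)$, the part containing $q_k$ tends to zero by the Lemma, and the rest is at most $o(1)\,N^{-1}\sum_iK_i\|x_i\|^2$. The conditional covariance $\sigma^2N^{-1}\sum_iK_i^2z_iz_i^T$ also converges by the Lemma. Hence

$$
S\xrightarrow{d}\mathcal N\big(0,\ \sigma^2f(s)\,\Psi\otimes B\big). \tag{5}
$$

*Third term.* At $\hat\zeta$, the sum of squares in (2) has gradient $-nN^{-1/2}H\rho_j$ with respect to $\zeta_j$. Zero is a subgradient of $Q$ at its minimizer, so

$$
H\rho_j=\sqrt N\,\lambda_jg_j,\qquad\text{where }\|g_j\|\le1,\text{ and }g_j=\hat\zeta_j/\|\hat\zeta_j\|\text{ if }\hat\zeta_j\ne0. \tag{6}
$$

Since $h\|\rho_j\|\le\|H\rho_j\|\le\|\rho_j\|$, this gives

$$
\|\rho_{(a)}\|\le\sqrt{p_0n}\;a_n,\qquad\text{and}\qquad \|\rho_j\|\ge\sqrt N\,\lambda_j\ \text{ if }\hat\zeta_j\neq0. \tag{7}
$$

For $j>p_0$ we have $\theta_j=\sqrt NH\hat\zeta_j$, so (6) also gives $\theta_j^T\rho_j=N\lambda_j\|\hat\zeta_j\|\ge0$.

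Now multiply (3) by $\theta^T$ and discard these nonnegative terms:

$$
\theta^TG\theta\le\theta^TS-\theta_{(a)}^T\rho_{(a)}\le\|\theta\|\big(\|S\|+\sqrt{p_0n}\;a_n\big).
$$

By (4), (5) and the hypothesis, $\theta=O_p(1)$. The first coordinate of $\theta_j$ is $\sqrt N\{\hat\beta_j(s)-\beta_j(s)-h^2c_j\}$, which proves the theorem. $\square$

### 1.2. Selection

**Theorem 1.2.** *Under (A1)–(A3), if $\sqrt n\,a_n\xrightarrow{p}0$ and $\sqrt{nh^2}\,b_n\xrightarrow{p}\infty$, then $P(\hat\zeta_{(b)}=0)\to1$. In particular, $P\{\hat\beta_{(b)}(s)=0\}\to1$.*

*Proof.* We have $\rho=S-G\theta=O_p(1)$. By (7), $\hat\zeta_{(b)}\ne0$ forces $\|\rho\|\ge\sqrt N\,b_n$, and the probability of this tends to zero. $\square$

By Theorem 1.1, every covariate with $\beta_j(s)\neq0$ is also retained with probability tending to one.

### 1.3. Oracle property

Let $\Psi_{(a)}$ and $G_{(a)}$ be the diagonal blocks of $\Psi$ and $G$ that belong to the relevant covariates. The oracle estimator is the unpenalized local linear fit on those covariates alone.

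**Theorem 1.3.** *Under (A1)–(A3), if $\sqrt n\,a_n\xrightarrow{p}0$ and $\sqrt{nh^2}\,b_n\xrightarrow{p}\infty$, then*

$$
\sqrt{nh^2f(s)}\,\Big(\hat\beta_{(a)}(s)-\beta_{(a)}(s)-\frac{\kappa_2h^2}{2\kappa_0}\{\beta_{uu}(s)+\beta_{vv}(s)\}_{(a)}\Big)\xrightarrow{d}\mathcal N(0,\Sigma_{(a)}),\qquad \Sigma_{(a)}=\frac{\sigma^2\nu_0}{\kappa_0^2}\,\Psi_{(a)}^{-1}.
$$

*Moreover, $\hat\beta_{(a)}(s)$ differs from the oracle estimator by $o_p(n^{-1/2}h^{-1})$.*

*Proof.* By Theorem 1.2, $\theta_{(b)}=0$ with probability tending to one. On that event, (3) and (7) give

$$
\theta_{(a)}=G_{(a)}^{-1}(S_{(a)}-\rho_{(a)})=G_{(a)}^{-1}S_{(a)}+o_p(1). \tag{8}
$$

The normal equations show that $G_{(a)}^{-1}S_{(a)}$ is the oracle estimator, centered and scaled in the same way as $\theta_{(a)}$. By (4) and (5), it converges in law to

$$
\mathcal N\big(0,\ \sigma^2f(s)^{-1}\,\Psi_{(a)}^{-1}\otimes A^{-1}BA^{-1}\big).
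$$

Take the first coordinate of each group. $\square$

### 1.4. Choice of the weights

The oracle theorem is now proved. It remains to explain why the condition on $b_n$ had to change, and to show how it can be met.

**Proposition 1.4.** *Assume (A1)–(A3) and $\sqrt n\,a_n\xrightarrow{p}0$.*

*(i) If the weights are nonrandom and $P(\hat\zeta_{(b)}=0)\to1$, then $\sqrt N\,b_n\to\infty$.*

*(ii) If $\sqrt N\max_{j>p_0}\lambda_j\xrightarrow{p}0$, then*
$$\sqrt{Nf(s)}\,\{\hat\beta(s)-\beta(s)-h^2c\}\xrightarrow{d}\mathcal N(0,\sigma^2\nu_0\kappa_0^{-2}\Psi^{-1}).$$

*Proof.* Let a superscript $0$ extract the first coordinate of each group. By (6), $|\rho_j^0|\le\sqrt N\lambda_j$.

(i) Let $G_{(ba)}$ be the lower left block of $G$. When $\hat\zeta_{(b)}=0$, equations (3) and (8) give
$$\rho_{(b)}=S_{(b)}-G_{(ba)}G_{(a)}^{-1}S_{(a)}+o_p(1).$$
By (4) and (5), this has a nondegenerate normal limit. Such a limit has unbounded support in each coordinate, so no $\sqrt N\lambda_j$ with $j>p_0$ can stay bounded along a subsequence.

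(ii) Here $\rho^0=o_p(1)$. Since $\theta=O_p(1)$ and $A$ is diagonal, (3) and (4) give $f(s)\kappa_0\Psi\theta^0=S^0+o_p(1)$. Now apply (5). $\square$

*Counterexample to the printed statements.* Take $p=2$, $p_0=1$, $h=n^{-1/6}$, and

$$
\Psi=\begin{pmatrix}1&r\\ r&1\end{pmatrix}\ \text{ with }0<|r|<1,\qquad \lambda_1=0,\qquad \lambda_2=n^{-2/5}.
$$

Then $\sqrt n\,a_n=0$ and $\sqrt n\,b_n=n^{1/10}\to\infty$, so the printed hypotheses hold. But $\sqrt N\lambda_2=n^{-1/15}\to0$, so part (ii) applies. It follows that $P\{\hat\beta_2(s)=0\}\to0$, and that the limiting variance of $\hat\beta_1(s)$ is $(1-r^2)^{-1}$ times the oracle variance.

Now use this $\lambda_2$ for even $n$, and $\lambda_2=1$ for odd $n$. The printed hypotheses still hold, but the two subsequences have different limit laws. Thus no other definition of $\Sigma_{(a)}$ would make the printed oracle theorem true.

*Adaptive weights.* Let $\tilde\zeta$ be the unpenalized fit, and take $\lambda_j=n^\alpha\|\tilde\zeta_j\|^{-\gamma}$ with $\gamma>0$, as in Brooks et al. (2014). Suppose that $h=n^{-1/6}$ and that $(\beta_j(s),\nabla\beta_j(s)^T)\ne0$ for $j\le p_0$.

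The scaled error of $\tilde\zeta$ is $G^{-1}S$, which has a nondegenerate normal limit. Hence $\|\tilde\zeta_j\|$ tends in probability to a positive constant for $j\le p_0$. For $j>p_0$ the slopes dominate the norm, and $n^{1/6}\|\tilde\zeta_j\|$ converges in law to a positive random variable. So $\sqrt n\,a_n$ and $\sqrt N\,b_n$ have exact orders $n^{\alpha+1/2}$ and $n^{\alpha+1/3+\gamma/6}$ in probability. The hypotheses of Theorems 1.2 and 1.3 therefore hold precisely when

$$
-\frac{2+\gamma}{6}<\alpha<-\frac12 ,
$$

which requires $\gamma>1$. For these weights, this interval replaces the one given at the end of Brooks (n.d.). For example, $\gamma=1$ and $\alpha=-7/12$ lie in the printed range and satisfy both printed hypotheses, yet fall under Proposition 1.4(ii).

## 2. References

Amann, N. and U. Schneider (2018). Asymptotic confidence regions based on the adaptive Lasso with partial consistent tuning. arXiv:1810.02665.

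Brooks, W. (n.d.). Local variable selection and parameter estimation of spatially varying coefficient regression models. Manuscript.

Brooks, W., J. Zhu, and Z. Lu (2014). Local adaptive grouped regularization and its oracle properties for varying coefficient regression. arXiv:1411.5725.

Fan, J. and I. Gijbels (1996). *Local Polynomial Modelling and Its Applications*. Chapman and Hall, London.

Fan, J. and R. Li (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association 96*, 1348–1360.

Huang, J. and C.-H. Zhang (2012). Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. *Journal of Machine Learning Research 13*, 1839–1864.

Knight, K. and W. Fu (2000). Asymptotics for lasso-type estimators. *Annals of Statistics 28*, 1356–1378.

Sun, Y., H. Yan, W. Zhang, and Z. Lu (2014). A semiparametric spatial dynamic model. *Annals of Statistics 42*, 700–727.

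van de Geer, S. (2018). On tight bounds for the Lasso. arXiv:1804.00989.

Wang, H. and C. Leng (2008). A note on adaptive group lasso. *Computational Statistics and Data Analysis 52*, 5277–5286.

Wang, N., C.-L. Mei, and X.-D. Yan (2008). Local linear estimation of spatially varying coefficient models: an improvement on the geographically weighted regression technique. *Environment and Planning A 40*, 986–1005.

Yuan, M. and Y. Lin (2006). Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society, Series B 68*, 49–67.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association 101*, 1418–1429.
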